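\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\g}{\mathfrak g}
\newcommand{\h}{\mathfrak h}
\newcommand{\s}{\mathfrak s}
\newcommand{\m}{\mathfrak m}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\LL}{LL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spa}{span}

\begin{document}

\title{How to count the bilinear complementarity conditions of a cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bilinearity or Lyapunov rank of a cone was defined by G. Rudolf, N. Noyan, D. Papp and F. Alizadeh in [{\it Bilinear optimality constraints for the cone of positive polynomials}. Math. Program., 129:5--31, 2011], in a search for nonsymmetric cones whose complementarity condition splits into a square system of bilinear equations. R. Sznajder in [{\it The Lyapunov rank of extended second order cones}. J. Global Optim., 66:585--593, 2016] found many such cones with rank above the dimension. O. P. Ferreira and S. Z. N\'emeth in [{\it How to project onto extended second order cones}. J. Global Optim., 70:707--718, 2018] took this as a sign of good numerical behaviour. We determine how many of the bilinear equations are independent in the sense required by Newton's method. If the largest orbits of the automorphism group of a proper cone in $\R^n$ have codimension $c$, then the Jacobian of these equations has rank at most $n-c$ at every complementary pair. Equality holds generically wherever the complementarity set is smooth. The equations define this set near one of its points if and only if the cone is homogeneous. They have rank $n$ at all strictly complementary pairs if and only if the cone is symmetric.
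\end{abstract}

\section{Introduction}

Primal-dual methods for linear, second order cone and semidefinite programming rest on one algebraic fact. On a symmetric cone in $\R^n$ the single condition $\ip xy=0$ splits into $n$ bilinear equations $x\circ y=0$. Together with the $n$ equations of the problem they form a square system, which is nonsingular at nondegenerate strictly complementary solutions \cite{AHO,Fay}. It is natural to ask which other cones have this property.

Rudolf, Noyan, Papp and Alizadeh \cite{RNPA} approached the question by counting the linearly independent bilinear forms which vanish on all complementary pairs. Gowda and Tao \cite{GT} showed that this number, the Lyapunov rank, is the dimension of the automorphism group of the cone. Cones of rank at least $n$ are called perfect \cite{GT,OG}, and the rank has since been bounded sharply \cite{Orl} and compared across symmetric cones \cite{OB}. Perfect cones need not be symmetric. For $p,q\ge2$ the extended second order cone
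\[
L(p,q):=\{(x,u)\in\R^p\times\R^q~:~x_i\ge\|u\|,\ i=1,\dots,p\}
\]
has Lyapunov rank $1+q(q-1)/2$ \cite{Szn}, which can be far larger than $p+q$. For this reason Ferreira and N\'emeth \cite{FN}, who found formulas for projecting onto $L(p,q)$, regard such cones as numerically good.

However, a description of the complementarity set of a perfect cone by $n$ bilinear equations retains the conic constraints, and under those constraints one equation is already enough. Newton's method needs equations whose gradients are independent at the solution. In this paper we count the independent gradients. Their number is governed by the dimension of the largest orbits of the automorphism group, rather than by the dimension of the group.

This answers the question above for all proper cones. If the cone is not homogeneous, then the square system is singular at every solution of every problem, however the bilinear equations are chosen and however large the Lyapunov rank is. If the cone is homogeneous, then the equations have full rank at almost every complementary pair. They have full rank at every strictly complementary pair only when the cone is symmetric. The last statement extends to arbitrary differentiable square systems which respect the scaling of the primal and dual variables. For $L(p,q)$ exactly $p$ equations are missing.

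The closest earlier results in optimization appear to be the following. Kong, Tun\c cel and Xiu \cite[Proposition 2.7]{KTX} expressed complementarity on a homogeneous cone by $n$ bilinear equations together with the conic constraints. Kostyukova \cite{Kos} obtained, under additional assumptions, local systems of full rank for the copositive cone by introducing auxiliary variables. In invariant theory, Panyushev \cite{Pan} and Timashev and Zhgoon \cite{TZ} compared generic orbits on a variety with those on its conormal bundles. Their theorems concern Borel subgroups of reductive groups. Proposition~\ref{pr:rank} below is a statement of the same kind for any closed group of automorphisms of a cone, and its proof depends on convexity.

The paper is organized as follows. Section 2 contains the definitions and the classical results that we use. In Section 3 we compute the rank and characterize the homogeneous and the symmetric cones. In Section 4 we draw the consequences for Newton's method and for projecting onto a cone. We close with some remarks.

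\section{Preliminaries}

Let $V=\R^n$. A \emph{proper cone} $K\subset V$ is a closed convex cone with nonempty interior which contains no line. Its dual cone is denoted by $K^*$ and its \emph{complementarity set} by
\[
C(K):=\{(x,y)\in K\times K^*~:~\ip xy=0\}.
\]
A pair $(x,y)\in C(K)$ is \emph{strictly complementary} if $x\in\ri(K\cap y^\perp)$ and $y\in\ri(K^*\cap x^\perp)$, where $\ri$ denotes the relative interior. Let $P_K$ be the metric projection onto $K$. We use Moreau's theorem \cite{Mor} in the following form.

\begin{theorem}\label{th:moreau}
The map $(x,y)\mapsto x-y$ is a bijection of $C(K)$ onto $V$, with Lipschitz inverse $z\mapsto(P_K(z),P_{K^*}(-z))$.
\end{theorem}

On $C(K)$ we use the $n$-dimensional Hausdorff measure, whose null sets correspond to the Lebesgue null sets of $V$. A \emph{smooth piece} is a nonempty $n$-dimensional $C^\infty$ submanifold of $V\times V$ contained in $C(K)$. By Theorem~\ref{th:moreau} and invariance of domain, it is open in $C(K)$.

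Let $\Aut(K)$ be the group of invertible matrices $\gamma$ with $\gamma K=K$. The cone is \emph{homogeneous} if $\Aut(K)$ is transitive on $\inte K$, and \emph{symmetric} if it is also self-dual for some scalar product. A matrix $A$ is \emph{Lyapunov-like} if $\ip{Ax}y=0$ on $C(K)$. These matrices form the Lie algebra $\LL(K)$ of $\Aut(K)$ \cite{GT}, and the \emph{Lyapunov rank} is $\dim\LL(K)$. The group and its Lie algebra act on pairs by
\[
\gamma\cdot(x,y):=(\gamma x,\gamma^{-\top}y),\qquad A\cdot(x,y):=(Ax,-A^\top y),
\]
and $C(K)$ is invariant under the group. The first formula, with any invertible $\gamma$, also describes a linear change of coordinates. Since $K\times K^*$ contains no line,
\begin{equation}\label{eq:line}
A\in\LL(K),\quad\omega\in K\times K^*,\quad A\cdot A\cdot\omega=0\quad\Longrightarrow\quad A\cdot\omega=0.
\end{equation}
In particular, a Lyapunov-like matrix with square zero is zero.

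For a Lie algebra $\g$ of matrices let $d(\g):=\max_{v\in V}\dim\g v$. The maximum is attained outside a proper algebraic subset of $V$.

\begin{definition}
The \emph{cohomogeneity} of $K$ is $c(K):=n-d(\LL(K))$. The \emph{bilinear conditions} of $K$ are the equations
\begin{equation}\label{eq:bil}
\ip{Ax}y=0,\qquad A\in\LL(K).
\end{equation}
Their sets of real and complex solutions are denoted by $Z(K)$ and $Z_\C(K)$, and the rank of their Jacobian at a pair $\omega$ by $r(\omega)$.
\end{definition}

The gradient of $\ip{Ax}y$ is $(A^\top y,Ax)$. Hence $r(\omega)=\dim\LL(K)\cdot\omega$.

We recall some properties of $f(v):=\log\int_{K^*}\exp(-\ip vw)\,dw$; see \cite[Chapter I]{FK}. This function is smooth on $\inte K$, has a positive definite Hessian and tends to $+\infty$ at the boundary. Moreover, $-\nabla f(v)\in\inte K^*$ and $f(\gamma v)=f(v)-\log|\det\gamma|$ for $\gamma\in\Aut(K)$. Differentiation gives
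\begin{equation}\label{eq:f}
\ip{Av}{\nabla f(v)}=-\tr A,\qquad\nabla^2f(v)Av=-A^\top\nabla f(v),\qquad A\in\LL(K).
\end{equation}
The group $\Aut(K)$ acts on $\inte K$ properly and by isometries of the metric $\nabla^2f$. Hence the stabilizers of interior points are compact. An open orbit of a subgroup contains a ball of fixed radius about each of its points, so it is all of $\inte K$. Thus $K$ is homogeneous if and only if $c(K)=0$.

The next statement is part of Vinberg's description of homogeneous cones by $T$-algebras \cite{Vin}; see also \cite[Section 2.1]{GIL}.

\begin{theorem}\label{th:vin}
Let $K$ be homogeneous. After a linear change of coordinates there is an orthogonal decomposition $V=\bigoplus_{1\le i\le j\le m}V_{ij}$, with lines $V_{ii}=\R e_i$, such that $e:=e_1+\dots+e_m\in\inte K\cap\inte K^*$ and the maps $D_k$ which multiply each $V_{ij}$ by $\delta_{ki}+\delta_{kj}$ are Lyapunov-like.
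\end{theorem}

Finally, let $G$ be a closed matrix group with Lie algebra $\g$. An \emph{involution} is an element of $G$ of order two. A \emph{triple} $(X,D,Y)$ consists of nonzero elements of $\g$ with $[D,X]=2X$, $[D,Y]=-2Y$ and $[X,Y]=D$. We use freely the representation theory of $\mathfrak{sl}_2(\R)$ and the theorems of Lie, Cartan and Levi \cite{Jac}. We also need the following facts.
\begin{enumerate}
\item[(L1)] If $0\ne X\in[X,[X,\g]]$, then $X$ is the first element of a triple (Morozov's lemma, \cite[Chapter III, Section 11]{Jac}).
\item[(L2)] The involutions and the triples form countably many $G$-conjugacy classes, because homomorphisms from finite groups and from semisimple Lie algebras are locally rigid \cite{NR}.
\item[(L3)] Two nested semisimple Lie algebras of real matrices are both closed under taking adjoints for a suitable scalar product \cite{Mos}.
\end{enumerate}

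\section{The rank of the bilinear conditions}

In this section we compute $r$ on $C(K)$. The main theorem comes at the end, after several preparatory propositions. {\it Throughout, $K$ is a proper cone and $G$ is a closed subgroup of $\Aut(K)$ with Lie algebra $\g$.} We are interested in $G=\Aut(K)$, but an induction will require subgroups. The upper bound for the rank comes from the central path.

\begin{proposition}\label{pr:path}
Let $\omega=(x,y)\in C(K)$. For $t>0$ let $x_t$ minimize $\frac12\|v-x+y\|^2+tf(v)$ over $v\in\inte K$, and let $y_t:=-t\nabla f(x_t)$. Then $(x_t,y_t)\to\omega$ as $t\to0$. For every subspace $\m\subset\g$ and all small $t$ we have $\dim\m\cdot\omega\le\dim\m x_t$. In particular, $\dim\g\cdot\omega\le d(\g)$.
\end{proposition}

\begin{proof}
The function is strictly convex, coercive and infinite at the boundary. So $x_t$ exists, is unique and satisfies $x_t-y_t=x-y$. Taking $A=I$ in \eqref{eq:f} gives $\ip{x_t}{y_t}=nt$. Hence
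\[
\|x_t-x\|^2=\ip{x_t-x}{y_t-y}=nt-\ip{x_t}y-\ip x{y_t}\le nt,
\]
which proves the convergence. By \eqref{eq:f}, $Ax_t=0$ implies $A^\top y_t=0$. Thus $\dim\m\cdot(x_t,y_t)=\dim\m x_t$, and it remains to use the lower semicontinuity of the rank.
\end{proof}

The same path bounds the dimension of the solution set of \eqref{eq:bil}. The variety in the next proof is modelled on one used for prehomogeneous vector spaces in \cite{SKKO}.

\begin{proposition}\label{pr:complex}
The complex dimension of $Z_\C(K)$ at every point of $C(K)$ is at least $n+c(K)$.
\end{proposition}

\begin{proof}
Let $d:=d(\LL(K))$. For $v\in\C^n$ consider the linear system
\[
w^\top Av=t\tr A,\qquad A\in\LL(K),
\]
in the unknowns $(w,t)\in\C^{n+1}$. By \eqref{eq:f} its rank is at most $d$ for $v\in\inte K$. Its minors of order $d+1$ therefore vanish identically, and its rank is $d$ on a nonempty Zariski open set. Over that set the solutions $(v,w,t)$ form a vector bundle, whose closure $\mathcal Y$ is an irreducible variety of dimension $2n+1-d$. By \eqref{eq:f} and continuity, $\mathcal Y$ contains $(v,-t\nabla f(v),t)$ for all $v\in\inte K$. By Proposition~\ref{pr:path} it contains $C(K)\times\{0\}$. Every component of $\mathcal Y\cap\{t=0\}$ has dimension at least $2n-d$ and lies in $Z_\C(K)\times\{0\}$.
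\end{proof}

The lower bound for the rank is harder, because stabilizers of complementary pairs need not be compact. A smooth piece is called \emph{regular} if it is $G$-invariant and if $\dim\g\cdot\omega$ and the ranks of the two projections $(x,y)\mapsto x$ and $(x,y)\mapsto y$ are constant on it. By lower semicontinuity, every smooth piece has a nonempty open subset $\Lambda_0$ such that $G\cdot\Lambda_0$ is regular.

For a pair $\omega=(x,y)$ of a regular piece $\Lambda$, let $T$ be the tangent space of $\Lambda$ at $\omega$ and put
\[
F:=\spa(K\cap y^\perp),\qquad U:=(K^*\cap x^\perp)^\perp,\qquad\h:=\{A\in\g~:~A\cdot\omega=0\}.
\]

\begin{proposition}\label{pr:flag}
With this notation we have:
\begin{enumerate}
\item The pair $\omega$ is strictly complementary, $U$ is the first projection of $T$, $F\subset U$ and $\g F\subset U$.
\item The formula $Q(\xi):=-\ip\xi\eta$, for $(\xi,\eta)\in T$, defines a positive semidefinite quadratic form on $U$ with kernel $F$.
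\item Every $A\in\h$ preserves $F$ and $U$, and induces semisimple maps with purely imaginary spectrum on $F$, $U/F$ and $V/U$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $(x(s),y(s))$ be a curve in $\Lambda$ through $\omega$ with velocity $(\xi,\eta)$. From $\ip{x(s)}y\ge0$ we get $\ip\xi y=0$, and from $\ip{x(s)-x}{y(s)-y}\le0$ we get $\ip\xi\eta\le0$. So the form $\ip y{dx}$ vanishes on $\Lambda$, and so does its differential. Thus $T$ is isotropic for the symplectic form $\ip\xi{\eta'}-\ip{\xi'}\eta$. As $\dim T=n$, it equals its symplectic orthogonal complement. Hence $(0,\eta)\in T$ if and only if $\eta$ is orthogonal to the first projection of $T$.

By constancy of the rank, the fibre of the second projection through $\omega$ is a submanifold with tangent space $T\cap(V\times\{0\})$. Since $\Lambda$ is open in $C(K)$, this fibre is also a neighbourhood of $\omega$ in the convex set $(K\cap y^\perp)\times\{y\}$. Therefore $x\in\ri(K\cap y^\perp)$ and $T\cap(V\times\{0\})=F\times\{0\}$. In the same way $y\in\ri(K^*\cap x^\perp)$ and $T\cap(\{0\}\times V)=\{0\}\times U^\perp$. Hence $U$ is the first projection of $T$. An element of $K^*\cap x^\perp$ vanishes at a relative interior point of $K\cap y^\perp$, and so on all of it. Thus $(K\cap y^\perp)\times(K^*\cap x^\perp)\subset C(K)$, which gives $F\subset U$ and $\g F\subset U$.

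For $(\xi,\eta)\in T$, the vector $\eta$ is determined by $\xi$ modulo $U^\perp$. So $Q$ is well defined, and its bilinear form is $(\xi,\xi')\mapsto-\ip{\xi'}\eta$. The vector $\xi$ is in the kernel if and only if $\eta\in U^\perp$, that is, $(\xi,0)\in T$. This proves item 2.

For $A\in\h$ the group $\exp(\R A)$ preserves $T$, and hence $F$, $U$ and $Q$. It is bounded on $U/F$ by item 2. It is bounded on $F$ and on $U^\perp=(V/U)^*$, because in each of these spaces it preserves a proper cone and fixes an interior point. Item 3 follows.
\end{proof}

We say that a matrix has \emph{degree} $k$ if it maps each member of the chain
\[
\cdots\supset V\supset V\supset U\supset F\supset0\supset0\supset\cdots
\]
into the member $k$ places to its right. Degrees add under products and brackets. All elements of $\g$ have degree $-1$. Those of degree $1$ belong to $\h$, and those of degree $2$ have square zero and hence vanish.

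\begin{proposition}\label{pr:nil}
Let $A=E+N$ be the decomposition of $A\in\h$ into its semisimple and nilpotent parts. Then $E,N\in\h$ and $N$ has degree $1$. If $N\ne0$, then $\{0\}\ne N^2K\subset K$ and $N$ is the first element of a triple in $\g$.
\end{proposition}

\begin{proof}
We may assume $N\ne0$. By Proposition~\ref{pr:flag}, $N$ has degree $1$ and $E$ has imaginary spectrum. Thus $\exp(tA)=\exp(tE)(I+tN+t^2N^2/2)$. Let $t\to\pm\infty$ along sequences with $\exp(tE)\to I$. We obtain $N^2K\subset K$. Also $N^2\ne0$, since otherwise we would obtain $\pm NK\subset K$.

The maps $\ad E$ and $\ad N$ are polynomials in $\ad A$, so they preserve $\g$. Let $\mathbb T$ be the closure of $\exp(\R E)$, and let $\bar B$ denote the mean of $\tau B\tau^{-1}$ over $\tau\in\mathbb T$. Then $B\mapsto\bar B$ projects $\g$ onto $\g':=\{B\in\g:[E,B]=0\}$.

We first prove that
\begin{equation}\label{eq:trace}
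\tr(NB)\ne0\quad\mbox{for some }B\in\g.
\end{equation}
Suppose not. Then $N$ lies in the kernel of the trace form of the Lie algebra $\g+\R N$. This kernel is a solvable ideal by Cartan's criterion, so by Lie's theorem it acts by scalars on each composition factor of the module $\C^n$. Hence $N$ acts as zero on the direct sum of these factors, and $A$ acts there as the diagonalizable map $E$.

Choose $w\in K$ with $N^2w\ne0$. As $Nw\in U$, there is a curve $\omega(s)=(x(s),y(s))$ in $\Lambda$ with $\omega(0)=\omega$ and $x'(0)=Nw$. The stabilizers have constant dimension, so there is a smooth curve $A(s)\in\g$ with $A(0)=A$ and $A(s)\cdot\omega(s)=0$. Put $R:=A'(0)$. On the sum of the composition factors, the eigenvalues of $A(s)$ are $\lambda+s\mu+o(s)$, where $\lambda$ runs over the eigenvalues of $E$ and $\mu$ over those of $\bar R$ on the corresponding eigenspace \cite[Theorem II.5.4]{Kato}. Every $A(s)$ has imaginary spectrum by Proposition~\ref{pr:flag}. Therefore so does $\bar R$.

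On the other hand, differentiating $A(s)x(s)=0$ gives $Rx=-ENw-N^2w$. Since $Ex=0$, it follows that $u:=-\bar Rx$ is the mean of $\tau N^2w$ over $\mathbb T$. These vectors belong to $K\setminus\{0\}$, because $\exp(tE)N^2w=\exp(tA)N^2w$. Hence $u\in K\setminus\{0\}$. In the identity
\[
\int_0^a\exp(t\bar R)u\,dt=x-\exp(a\bar R)x
\]
the integrand and $\exp(a\bar R)x$ belong to $K$. Pairing with an interior point of $K^*$ gives $\int_0^\infty\|\exp(t\bar R)u\|\,dt<\infty$. This is impossible for $u\ne0$ and a matrix with imaginary spectrum, so \eqref{eq:trace} holds.

Now let $\mathcal I:=[N,[N,\g']]=[A,[A,\g']]\subset\g'$ and $\mathcal J:=\R N+\mathcal I$. If $N'\in\mathcal I$, then $N'$ has degree $1$, and $\lambda N+N'$ is the nilpotent part of $\lambda A+N'\in\h$. Apply \eqref{eq:trace} to this element and replace $B$ by $\bar B$. We find that no nonzero element of $\mathcal J$ is orthogonal to $\g'$ for the trace form. So every linear functional on $\mathcal J$ is $\tr(B\,\cdot)$ for some $B\in\g'$.

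Suppose that such a functional vanishes on $\mathcal I$. Then $[N,[N,B]]\in\mathcal J$ is orthogonal to $\g'$, and hence is zero. Every nilpotent matrix $N$ can be written as $[N,[N,B_0]]$ with some matrix $B_0$. Thus $\tr(BN)=\tr([N,[N,B]]B_0)=0$. This shows that $N\in\mathcal I\subset\g$. Consequently $N\in\h$ and $E\in\h$, and (L1) provides the triple.
\end{proof}

The next proposition replaces a piece with unipotent stabilizers by a piece whose stabilizers contain involutions. The minimal choice made in its proof is the usual device of minimal inner ideals; cf. \cite{Ben}.

\begin{proposition}\label{pr:cross}
Let $\Lambda$ be a regular piece on which $\h\ne0$. Then there is a regular piece with the same value of $\dim\g\cdot\omega$ in which the pairs fixed by some involution of $G$ have positive measure.
\end{proposition}

\begin{proof}
We may assume that almost every pair of $\Lambda$ is fixed by no involution. At such a pair every $A\in\h$ is nilpotent. Indeed, by Proposition~\ref{pr:nil} a nonzero semisimple part would generate a torus in $G$ fixing the pair, and a torus contains an involution.

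{\it Step 1: choice of a triple.} By (L2), there are countably many representatives $X_k$ of the conjugacy classes of first elements of triples. The map $(\gamma,\zeta)\mapsto\gamma\cdot\zeta$ is analytic on $G\times\{\zeta\in V\times V:X_k\cdot\zeta=0\}$. So its domain is a countable union of submanifolds on which it has constant rank. Its image is then a countable union of submanifolds $S$ with the following property: every $\omega\in S$ is killed by a conjugate $X$ of $X_k$ for which the tangent space $T_\omega S$ lies in $\g\cdot\omega+\{\zeta:X\cdot\zeta=0\}$. At a density point of $S\cap\Lambda$ in $\Lambda$ we have $T\subset T_\omega S$. Hence, by Proposition~\ref{pr:nil}, for almost every $\omega\in\Lambda$ each nonzero element of $\h$ has a conjugate $X\in\h$ with
\begin{equation}\label{eq:generic}
X\cdot T\subset X\cdot\g\cdot\omega=[X,\g]\cdot\omega.
\end{equation}
Fix such a pair $\omega$ which is fixed by no involution. Fix such an $X$ for which $\dim[X,[X,\g]]$ is minimal among the nonzero elements of $\h$, and complete it to a triple $(X,D,Y)$.

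The matrices $X,D,Y$ have degrees $1,0,-1$. Thus $X^3=0$ and $(\ad X)^3\g=0$. The weights, that is, the eigenvalues of $D$ on $V$, on pairs and on $\g$, therefore belong to $\{0,\pm1,\pm2\}$. We denote weight spaces and weight components by subscripts. By Proposition~\ref{pr:nil}, $V_2=X^2V$ contains a nonzero point of $K$. The space $\g_2=[X,[X,\g]]$ has degree $1$, so it lies in $\h$. For $N\in\g_2$ we have $[N,[N,\g]]=[N,[N,\g_{-2}]]\subset\g_2$. By minimality,
\begin{equation}\label{eq:min}
(\ad N)^2\colon\g_{-2}\to\g_2\quad\mbox{is bijective for every nonzero }N\in\g_2.
\end{equation}

The space $W:=F\times U^\perp$ contains $\omega$, is preserved by matrices of degree $0$ and is killed by $X$. Hence $W=W_0\oplus W_1\oplus W_2$ and $\omega=\omega_0+\omega_1+\omega_2$, where $\omega_j=(x_j,y_j)$. Consider the subalgebra
\[
\s:=\g_{-2}\oplus\s_0\oplus\g_2,\qquad\s_0:=[\g_2,\g_{-2}].
\]
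The pair $\omega_0$ is killed by $X$ and $D$, and hence by $Y$. Also $\g_2\cdot\omega_0=\g_2\cdot\omega=0$. Since $\g_{-2}=[Y,[Y,\g_2]]$, we conclude that $\s\cdot\omega_0=0$.

{\it Step 2: there are no odd weights.} Let $F_1:=F\cap V_1$. The space $U':=V_1\oplus XV_{-2}\oplus YF_1$ lies in $U$. Suppose that $(\xi,\eta)\in T$ is killed by $X$ and that $\xi\in U'$. From $X\xi=0$ we get $\xi\in V_1\subset XV$. Then $X^\top\eta=0$ gives $Q(\xi)=0$, so $\xi\in F_1$. Therefore
\begin{equation}\label{eq:low}
\dim X\cdot T\ge\dim U'-\dim F_1=\dim V_1+\dim V_2.
\end{equation}
The elements of $U^\perp$ of weight $1$ are functionals on $V_{-1}$ which vanish on $YF_1$. Hence
\begin{equation}\label{eq:W}
\dim W_1\le\dim F_1+(\dim V_{-1}-\dim F_1)=\dim V_1.
\end{equation}
The space $\g_1=[X,\g_{-1}]$ has degree $0$, so $\g_1\cdot\omega_0\subset W_1$. If $R\in\g_1$ kills $\omega_0$, then $R\cdot R\cdot\omega=0$, and $R\cdot\omega=0$ by \eqref{eq:line}. As $[X,\g]=[X,\g_{-2}]\oplus\g_1\oplus\g_2$, we get
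\begin{equation}\label{eq:up}
\dim[X,\g]\cdot\omega\le\dim\g_2+\dim\g_1\cdot\omega_0.
\end{equation}
Combining \eqref{eq:generic}, \eqref{eq:low}, \eqref{eq:W}, \eqref{eq:up} and $V_2\ne0$, we obtain
\[
\dim(W_1/\g_1\cdot\omega_0)<\dim\g_2.
\]
For $N\in\g_2$ the pair $\zeta:=N\cdot Y\cdot\omega_1=[N,Y]\cdot\omega_1$ belongs to $W_1$. So we can choose $N\ne0$ with $\zeta\in\g_1\cdot\omega_0$. By \eqref{eq:min}, $X=[N,[N,B]]$ for some $B\in\g_{-2}$. Since $Y\cdot\omega_1$ has weight $-1$ and the weights $\pm3$ do not occur,
\[
\omega_1=X\cdot Y\cdot\omega_1=-2\,N\cdot B\cdot\zeta=-2\,[N,B]\cdot\zeta.
\]
The element $[N,B]\in\s_0$ kills $\omega_0$ and normalizes $\g_1$. Hence $\omega_1=R\cdot\omega_0$ for some $R\in\g_1$, and $\exp(-R)\cdot\omega$ has only even weights.

The element $\iota:=\exp\pi(X-Y)$ of $G$ acts as $(-1)^j$ in weight $j$. So $\exp(R)\,\iota\exp(-R)$ fixes $\omega$ and has square $I$. By the choice of $\omega$, $\iota=I$. Thus $V_{\pm1}=0$, $\g_{\pm1}=0$ and $\omega_1=0$.

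{\it Step 3: $\dim V_2=1$ and $\s=\spa\{X,D,Y\}$.} The radical of $\s$ is a sum of weight spaces. It contains no nonzero $N\in\g_2$, because $N\in[N,[N,\s]]$ by \eqref{eq:min}, and so $N$ would lie in every term of its derived series. Applying $(\ad X)^2$, we see that it has no component of weight $-2$ either. It therefore commutes with $\g_{\pm2}$ and is central. Since $\s=[\s,\s]$, Levi's theorem shows that $\s$ is semisimple.

By (L3) there is a scalar product, used only in this step, for which $\spa\{X,D,Y\}$ and $\s$ are closed under adjoints. Transforming it by an element of the group generated by the triple, we may assume that $D$ is self-adjoint. Then taking adjoints preserves $\s_0$ and interchanges $\g_2$ and $\g_{-2}$.

Let $R\in\s_0$ be self-adjoint. Let $\lambda$ and $\mu$ be the largest and smallest eigenvalues of $\ad R$ on $\g_2$, and let $N$ be an eigenvector for $\lambda$. The eigenvalues on $\g_{-2}$ are the negatives of those on $\g_2$. By \eqref{eq:min}, $2\lambda-\mu$ is an eigenvalue on $\g_2$, so $\lambda=\mu$. Then $R-\lambda D/2$ is central in $\s$, and hence zero. Thus $\s_0=\R D\oplus\m$, where $\m$ consists of the skew-adjoint elements of $\s_0$.

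Taking first components in \eqref{eq:generic}, we get
\[
V_2\subset XU\subset[X,\g]x\subset\s_0x_2=\R x_2+\m x_2\subset V_2.
\]
Averaging a nonzero point of $K\cap V_2$ over the compact closure of the group generated by $\exp\m$ gives a nonzero $v\in V_2$ with $\m v=0$. Both $v$ and $x_2$ are orthogonal to $\m x_2$, so $v$ is a multiple of $x_2$. Hence $\m x_2=0$ and $V_2=\R x_2$. The skew-adjoint maps in $\m$ vanish on the lines $V_2$ and $V_{-2}$. So they kill $\omega_2$ and belong to $\h$. Being also nilpotent, they are zero. Since $\ad Y$ embeds $\g_2$ in $\s_0=\R D$, we get $\s=\spa\{X,D,Y\}$.

We have $x_2\ne0$, and also $y_2\ne0$. Otherwise $Y\cdot\omega=(Yx_2,0)\in T$ would give $Yx_2\in F\subset\ker X$, whereas $XYx_2=2x_2$.

{\it Step 4: the new piece.} We now have $V=V'\oplus V''$, where $V'$ is the three-dimensional irreducible $\s$-module and $\s V''=0$. After a change of coordinates $V'\perp V''$. We mark the corresponding components of vectors and pairs by primes. Also $\g=\s\oplus\mathfrak c$, where $\mathfrak c$ is the centralizer of $\s$. Each $R\in\mathfrak c$ preserves $V''$ and acts on $V'$ as a scalar $\chi(R)$. Let $J$ be the symmetric matrix of the $\s$-invariant Lorentzian form on $V'$.

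Let $\zeta=(u,v)\in\Lambda$ be close to $\omega$, so that $u',v'\ne0$. The bilinear conditions say that $v'$ is orthogonal to $\s u'=(Ju')^\perp$. Thus $v'=\lambda Ju'$, and the one-dimensional stabilizer of $u'$ in $\s$ kills $\zeta$. For almost every $\zeta$ this stabilizer is nilpotent, which means that $\ip{u'}{Ju'}=0$. By continuity this holds for all $\zeta$ near $\omega$.

So $\zeta'$ stays in the three-dimensional manifold of pairs $(u',\lambda Ju')$ with $u'\ne0$ null, on which $\ip{v'}{du'}=0$. Hence $\ip{v''}{du''}=0$ on $\Lambda$ near $\omega$. The differential of $\zeta\mapsto\zeta''$ therefore has an isotropic image, of dimension at most $n-3$, and a kernel of dimension at most $3$. Its rank is constantly $n-3$, and a small neighbourhood of $\omega$ is mapped onto an $(n-3)$-dimensional submanifold $\Lambda''$.

Each $\zeta'$ has weight $2$ for some conjugate $D'\in\s$ of $D$, so
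\[
\zeta''=\lim_{t\to\infty}\exp(-tD')\cdot\zeta\in C(K).
\]
The cone $K$ contains a nonzero point of $V_2$. By invariance and convexity it contains one of the two open cones of timelike vectors of $V'$, say $\Omega$. Consequently
\[
\tilde\Lambda:=\{(w+u'',v'')~:~w\in\Omega,\ (u'',v'')\in\Lambda''\}
\]
is a smooth piece. Each of its pairs is fixed by an involution of $G$, namely the half-turn of $V'$ about $w$.

It remains to compare the stabilizers. Let $A\in\s$ and $R\in\mathfrak c$. Then $A+R$ kills $\zeta$ if and only if $R\cdot\zeta''=0$ and $Au'+\chi(R)u'=Au'-\chi(R)u'=0$. It kills $(w+u'',v'')$ if and only if $R\cdot\zeta''=0$ and $Aw+\chi(R)w=0$. The last equation forces $\chi(R)=0$, because $\ip{Aw}{Jw}=0\ne\ip w{Jw}$. So both stabilizers have dimension
\[
1+\dim\{R\in\mathfrak c~:~R\cdot\zeta''=0,\ \chi(R)=0\}.
\]
The orbit dimension on $\tilde\Lambda$ is thus the same as on $\Lambda$. The required regular piece is $G\cdot\Lambda_0$ for a suitable open subset $\Lambda_0$ of $\tilde\Lambda$.
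\end{proof}

\begin{proposition}\label{pr:rank}
On every regular piece, $\dim\g\cdot\omega=d(\g)$.
\end{proposition}

\begin{proof}
Let $\rho$ be the value of $\dim\g\cdot\omega$ on the regular piece $\Lambda$. By Proposition~\ref{pr:path} it suffices to prove $d(\g)\le\rho$. This is clear if $\h=0$, which is always the case for $n=1$. We argue by induction on $n$, for all cones and all closed groups.

By Proposition~\ref{pr:cross} and (L2), we may assume that $G\cdot\Lambda^+$ has positive measure, where $\Lambda^+$ is the set of pairs of $\Lambda$ fixed by one involution $\gamma\in G$. Choose coordinates in which $\gamma$ is orthogonal, and denote its eigenspaces in $V$, $T$ and $\g$ by the superscripts $\pm$.

The cone $K^+:=K\cap V^+$ is the orthogonal projection of $K$ onto $V^+$. It is proper in $V^+$, its dual there is $K^*\cap V^+$, and $0<\dim V^+<n$. The centralizer of $\gamma$ in $G$ restricts to a subgroup of $\Aut(K^+)$ whose Lie algebra is the restriction of $\g^+$. This subgroup is closed, because $V^+$ meets $\inte K$, where the action is proper. Put $d^+:=\max_{v\in V^+}\dim\g^+v$. The fixed set $\Lambda^+$ is a submanifold with tangent spaces $T^+$, and it is open in $C(K^+)$. Hence it is a smooth piece for $K^+$, and $\dim T^-=\dim V^-$.

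By Sard's theorem the action map $G\times\Lambda^+\to\Lambda$ is a submersion somewhere. Thus $\g^-\cdot\omega=T^-$ on a nonempty open subset of $\Lambda^+$. By the induction hypothesis this subset contains a pair $\omega$ with $\dim\g^+\cdot\omega=d^+$. Therefore
\[
\rho=d^++\dim V^-.
\]
Apply Proposition~\ref{pr:path} to this pair, with $\m=\g^-$. By uniqueness $x_t\in V^+$, so $\g^-x_t=V^-$ for small $t$. Hence the action map $G\times V^+\to V$ is a submersion at $(I,x_t)$, and $GV^+$ has interior points. Consequently $\dim\g v=d(\g)$ for some $v\in V^+$, and
\[
d(\g)=\dim\g^+v+\dim\g^-v\le d^++\dim V^-=\rho.\qedhere
\]
\end{proof}

The last preparatory result identifies the symmetric cones.

\begin{proposition}\label{pr:sym}
If $r=n$ at every strictly complementary pair, then $K$ is symmetric.
\end{proposition}

\begin{proof}
Let $G=\Aut(K)$. The pairs $(v,0)$ with $v\in\inte K$ are strictly complementary, so $K$ is homogeneous. We use Theorem~\ref{th:vin} and write $V_{ji}:=V_{ij}$. The matrices $D_k$ are symmetric, so their exponentials preserve both $K$ and $K^*$.

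For $S\subset\{1,\dots,m\}$ put $e_S:=\sum_{k\in S}e_k$ and $D_S:=\sum_{k\in S}D_k$. Let $v\in K\cap e_S^\perp$ have components $v_0,v_1,v_2$ in the eigenspaces of $D_S$. Then $v_2=\lim_{t\to\infty}\exp(tD_S-2tI)v\in K$ and $\ip{v_2}e=\ip v{e_S}=0$, so $v_2=0$. In the same way $v_1\in K$ and $\ip{v_1}e=0$, so $v_1=0$. Hence $K\cap e_S^\perp=K\cap\ker D_S$. This set is the image of $K$ under the projection $\lim_{t\to\infty}\exp(-tD_S)$, so $e-e_S$ is in its relative interior. The same holds for $K^*$.

It follows that $\omega:=(e_j,e-e_j)$ is strictly complementary and that $K^*\cap e_j^\perp\subset\ker D_j$. By hypothesis the orbit $G\cdot\omega$ has dimension $n$, so it is a regular piece with $T=\g\cdot\omega$. By Proposition~\ref{pr:flag}, $\g e_j=U\supset V_{ij}$ for all $i$.

Under $(D_1,\dots,D_m)$ the space $V_{ij}$ has weight $\alpha_i+\alpha_j$, where $\alpha_1,\dots,\alpha_m$ is the standard basis of $\R^m$. For $i\ne j$ let $\g_{ij}\subset\g$ be the space of weight $\alpha_i-\alpha_j$. Its elements are nilpotent and kill $e_k$ for $k\ne j$. Comparing weights, we get
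\begin{equation}\label{eq:roots}
\g_{ij}e=V_{ij}=\g_{ji}e,\qquad i\ne j.
\end{equation}

Put $H:=\nabla^2f(e)$ and $e':=-\nabla f(e)$. By \eqref{eq:f}, $\ip{Ae}{e'}=\tr A$ and $\ip{HAe}\xi=\ip{A\xi}{e'}$ for $A\in\g$. The first identity and \eqref{eq:roots} show that $e'\perp V_{ij}$ for $i\ne j$. If $A\in\g_{ij}$ and $\xi\in V_{kl}$, then the weight of $A\xi$ has the form $2\alpha_h$ only when $\{k,l\}=\{i,j\}$. So the second identity, for $A\in\g_{ij}$ and for $A=D_i$, shows that the spaces $V_{ij}$ are mutually $H$-orthogonal. Thus the $D_k$ are $H$-self-adjoint, and the $H$-adjoint $A\mapsto A^\dagger$ reverses weights.

Given $A\in\g_{ij}$, use \eqref{eq:roots} to choose $B\in\g_{ji}$ with $Be=Ae$. Then $A-B$ kills $e$, so it is $H$-skew. Comparing weights in $A^\dagger-B^\dagger=B-A$ gives $A^\dagger=B$. Hence the group generated by the exponentials of the spaces $\R D_k$ and $\g_{ij}$ is closed under $H$-adjoints. It therefore preserves both $K$ and its $H$-dual $H^{-1}K^*$. Its orbit through $e$ is open, and $e$ is interior to both cones, because $He=e'\in\inte K^*$. This orbit is then the interior of each of them, and $K=H^{-1}K^*$.
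\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $K\subset\R^n$ be a proper cone and $c:=c(K)$.
\begin{enumerate}
\item At every pair of $C(K)$ we have $r\le n-c$, and $Z_\C(K)$ has dimension at least $n+c$.
\item The equality $r=n-c$ holds on a dense open subset of every smooth piece. If $K$ is semialgebraic, it holds almost everywhere on $C(K)$. Near each pair of $C(K)$ where it holds, $Z(K)$ is a smooth manifold of dimension $n+c$.
\item The following statements are equivalent:
\begin{enumerate}
\item[(i)] $K$ is homogeneous;
\item[(ii)] $r=n$ at almost every pair of $C(K)$;
\item[(iii)] $r=n$ at some pair of $C(K)$;
\item[(iv)] $Z(K)$ and $C(K)$ coincide in a neighbourhood of some pair of $C(K)$.
\end{enumerate}
\item $K$ is symmetric if and only if $r=n$ at every strictly complementary pair.
\end{enumerate}
\end{theorem}

\begin{proof}
We take $G=\Aut(K)$.
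\begin{enumerate}
\item This follows from Propositions~\ref{pr:path} and \ref{pr:complex}.

\item By Proposition~\ref{pr:rank}, every nonempty open subset of a smooth piece contains a pair with $r=n-c$. The set of such pairs is open by item 1. If $K$ is semialgebraic, then so is $P_K$, which is therefore smooth on a dense open set. Thus the points $x-y$ with $(x,y)\in C(K)$ and $r(x,y)<n-c$ form a semialgebraic set with empty interior, which is a null set.

At a pair with $r=n-c$ choose $n-c$ bilinear conditions with independent gradients. Locally they define a connected complex manifold of dimension $n+c$ which contains $Z_\C(K)$. A proper analytic subset would have smaller dimension, so by item 1 this manifold is $Z_\C(K)$. Hence the chosen real equations define $Z(K)$ near the pair.

\item Assume (i). No boundary point of $K$ has an open orbit, so $\inte K$ is a connected component of the semialgebraic set $\{v:\g v=V\}$. Thus $K$ is semialgebraic and $c=0$, and item 2 gives (ii). Clearly (ii) implies (iii).

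Assume (iii). Then $c=0$ by item 1, and $Z(K)$ is an $n$-dimensional manifold near the pair by item 2. By invariance of domain $C(K)$ is locally open in it, which is (iv).

Assume (iv). In the given neighbourhood $C(K)$ is locally semialgebraic of dimension $n$, so it contains a smooth piece. By item 2 this piece contains a pair near which $Z(K)$ has dimension $n+c$. Hence $c=0$, which is (i).

\item Sufficiency is Proposition~\ref{pr:sym}. Necessity is classical \cite{AHO,Fay}, and we recall the argument. In suitable coordinates $K=K^*$ is the cone of squares of a Euclidean Jordan algebra, $x\circ y=0$ on $C(K)$, and multiplication by an interior point is invertible \cite{FK}. Let $(x,y)$ be strictly complementary. A vector $v\in K$ orthogonal to $x+y$ lies in both $K\cap y^\perp$ and $K\cap x^\perp$. These two faces are orthogonal, so $v=0$. Hence $x+y\in\inte K$. The derivative of $x\circ y$ maps $(\xi,\xi)$ to $\xi\circ(x+y)$, so it has rank $n$.\qedhere
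\end{enumerate}
\end{proof}

We now return to the extended second order cones.

\begin{remark}\label{rm:esoc}
Let $p,q\ge2$. The identity and the infinitesimal rotations of $u$ are Lyapunov-like on $L(p,q)$, and by the count in \cite{Szn} they span all such matrices. The largest orbits thus have dimension $q$, and $c(L(p,q))=p$. The $p$ missing equations can be seen in the projection problem of \cite{FN}. For the projection $(x,u)$ of a point $(z,w)$ with $w\ne0$, all the bilinear conditions together say only that
\[
u\in\R w,\qquad\ip x{x-z}+\ip u{u-w}=0.
\]
These equations define a sphere of dimension $p$.
\end{remark}

\begin{remark}
No cone with the same Lyapunov rank has fewer independent conditions than $L(p,q)$. Indeed, let $\g=\LL(K)$ and $d=d(\g)$, and choose $v\in\inte K$ with $\dim\g v=d$. Any $A\in\g$ with $Av=0$ extends to a smooth family in $\g$ with $A(w)w=0$ for $w$ near $v$. Differentiating gives $AV\subset\g v$. Moreover, $A$ is skew for $\nabla^2f(v)$, so it is determined by a skew map of the orthogonal complement of $v$ in $\g v$. Hence
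\[
\dim\LL(K)\le d+\frac{(d-1)(d-2)}2=1+\frac{d(d-1)}2,
\]
with equality for $L(p,q)$. Since $d\le n$, this also recovers the bound of \cite{Orl}.
\end{remark}

\section{Consequences for numerical methods}

In this section we apply Theorem~\ref{th:main} to the square systems which motivated the Lyapunov rank. We then show that the characterization of symmetric cones does not depend on assuming bilinearity.

\subsection{Newton's method}

Consider the problem of finding $(x,y)\in C(K)$ with $\Psi(x,y)=0$, where $\Psi\colon\R^{2n}\to\R^n$ is differentiable. Complementarity problems and the optimality conditions of conic programs have this form. By Theorem~\ref{th:moreau}, so does the projection of a point $z$, with $\Psi(x,y)=x-y-z$. For $A_1,\dots,A_n\in\LL(K)$ the associated square system is
\begin{equation}\label{eq:square}
\Psi(x,y)=0,\qquad\ip{A_ix}y=0,\quad i=1,\dots,n.
\end{equation}

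\begin{proposition}
For every proper cone $K$ we have:
\begin{enumerate}
\item At every solution of the problem, the kernel of the Jacobian of \eqref{eq:square} has dimension at least $c(K)$. If $\Psi$ is analytic, the complex solution set of \eqref{eq:square} has dimension at least $c(K)$ there.
\item If $K$ is semialgebraic, then for almost every $z$ the real solutions of $\ip{Ax}{x-z}=0$, $A\in\LL(K)$, form a manifold of dimension $c(K)$ near $P_K(z)$.
\item If $K$ is homogeneous, then for almost every $z$ and almost every choice of $A_1,\dots,A_n$, Newton's method for $\ip{A_ix}{x-z}=0$, $i=1,\dots,n$, converges locally and quadratically to $P_K(z)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Adding $n$ equations raises the rank by at most $n$ and lowers the complex dimension by at most $n$. So item 1 follows from item 1 of Theorem~\ref{th:main}.

If $K$ is semialgebraic, then for almost every $z$ the pair $(P_K(z),P_{K^*}(-z))$ lies in a regular piece and has $r=n-c(K)$. Near it $Z(K)$ is a manifold of dimension $n+c(K)$. Its tangent space is the kernel of the Jacobian of \eqref{eq:bil}, and it contains $T$. As $\ip\xi\eta\le0$ on $T$, the map $(\xi,\eta)\mapsto\xi-\eta$ is injective on $T$, and hence maps $T$ onto $V$. So the affine space $x-y=z$ is transversal to $Z(K)$, which proves item 2.

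If $K$ is homogeneous, it is semialgebraic and $c(K)=0$. The transversality then says that the gradients of the functions $\ip{Ax}{x-z}$ at $P_K(z)$ span $V$. The Jacobian determinant of the system in item 3 is thus a nonzero polynomial in $A_1,\dots,A_n$. Wherever it does not vanish, the standard convergence theorem for Newton's method applies.
\end{proof}

\subsection{Systems which respect scaling}

The set $C(K)$ does not change when $x$ and $y$ are rescaled separately. We say that a map $\Phi\colon\R^n\times\R^n\to\R^n$ \emph{respects scaling} if for all $s,t>0$ there is a matrix $M(s,t)$ such that $\Phi(sx,ty)=M(s,t)\Phi(x,y)$ for all $x,y$. For such a map a change of units only recombines the equations $\Phi=0$.

\begin{proposition}
A proper cone $K$ is symmetric if and only if there is a differentiable map $\Phi\colon\R^n\times\R^n\to\R^n$ which respects scaling, vanishes on $C(K)$ and has a Jacobian of rank $n$ at every strictly complementary pair. Every such map is bilinear.
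\end{proposition}

\begin{proof}
For a symmetric cone the Jordan product has these properties. Conversely, let $\Phi$ be such a map and let $v\in\inte K$. As $\Phi$ vanishes on $K\times\{0\}$, its partial derivative $B$ with respect to $y$ at $(v,0)$ must be invertible. Differentiating $\Phi(v,ty)=M(1,t)\Phi(v,y)$ at $y=0$ gives $tB=M(1,t)B$, so $M(1,t)=tI$. For each $x$ the map $\Phi(x,\cdot)$ is then positively homogeneous and differentiable at $0$, and hence linear. The same argument at $(0,w)$, with $w\in\inte K^*$, gives linearity in $x$. So the components of $\Phi$ are bilinear conditions, and items 1 and 4 of Theorem~\ref{th:main} show that $K$ is symmetric.
\end{proof}

\section*{Final remarks}

A Lyapunov rank of at least $n$ is necessary for a nonsingular bilinear system, but the exact condition is homogeneity, and the cohomogeneity counts the missing equations. For the semi-homogeneous cones, recently classified in dimension four \cite{VOCH}, at most one equation is missing. For the extended second order cones the number can be arbitrarily large. This does not affect the projection formulas of \cite{FN}, which use the nonsmooth structure of the complementarity set. Remark~\ref{rm:esoc} shows that bilinear conditions could not have replaced that structure.

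The results do not rule out nonsingular systems with auxiliary variables, or systems of higher degree which do not respect scaling. It would be interesting to find the least degree needed for a given semialgebraic cone.

Items 1, 3 and 4 of Theorem~\ref{th:main} require no regularity of the cone. The equality $r=n-c(K)$ was proved generically on the smooth part of the complementarity set. We do not know whether it holds almost everywhere for every proper cone.

\end{document}
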